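\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\1{\mathbf 1}
\def\osc{\mathrm{osc}}\def\Y{\mathcal Y}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{\sc Remark}

\title{\bf Online quantile inference under arbitrary serial dependence
via a pathwise Bahadur representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the averaged smoothed stochastic gradient descent (SGD)
estimate of a quantile curve inherits the limit theory of the sample
quantiles, without any model for the dependence in the data. Suppose that,
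among any $m$ consecutive observations, the number in an interval of length
$r$ is within about $m^Hr^\kappa+1$ of its target. We prove a deterministic
Bahadur representation for such sequences. With learning rate $k^{-\beta}$,
$\beta<1$, the two estimates are asymptotically equivalent on all of them if
and only if $\beta>\max\{1-H\kappa,1/(1+\kappa),1-H^2\}$. Above this threshold,
short-memory, long-memory and high-dimensional limit theorems pass from the
batch to the online estimate, uniformly in the quantile level. The
representation holds for non-smooth stochastic approximation in any fixed
dimension, including linear quantile regression. For $H=\kappa=1/2$ the
threshold is $3/4$, in contrast to the classical $1/2$. Below it, holding back
one observation at a time from an i.i.d.\ stream can destroy root-$n$
consistency, although no empirical count changes by more than one. Moreover,
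no exponent $\beta<1$ works for all sequences whose empirical process obeys a
functional limit theorem. We construct a non-crossing recursion that does,
given a moment bound of arbitrarily small order.
\end{abstract}

\section{Introduction}

Quantiles of a data stream can be tracked by stochastic gradient descent
(SGD) without storing the stream. For independent observations, the average
of the iterates is asymptotically as accurate as the sample quantile
(Ruppert, 1988; Polyak and Juditsky, 1992). Chen, Keilbar and Wu (2025) showed
that smoothing the score at the scale of the learning rate prevents the
estimates at different levels from crossing. They went on to develop
simultaneous inference for the quantile curves of many series.

That theory is for i.i.d.\ data, and its authors note that this is doubtful
for the daily returns to which they apply it. Other streams have long memory,
or reach the algorithm in an order that depends on their values, as latencies
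recorded at completion do. The batch estimate is well understood in many such
settings, because it is a function of the empirical process (Bahadur, 1966;
Berkes and Philipp, 1977; Dehling and Taqqu, 1989; Ho and Hsing, 1996; Wu,
2005). SGD instead compares each observation with a threshold that has just
been moved by its predecessors, and its score is essentially discontinuous in
that threshold. We ask whether the batch theory nevertheless implies the
online theory, so that the latter need not be rebuilt for each model.

Our first result is a Bahadur representation that involves no probability.
It applies to every sequence whose empirical counts are accurate on all time
windows, with accuracy described by a memory exponent $H$ and a continuity
exponent $\kappa$. If the learning rate exponent $\beta$ exceeds an explicit
threshold $\beta_*$, then the averaged recursion and the sample quantile differ
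by a polynomially smaller amount than the estimation error $n^{H-1}$. A
pathwise bound is automatically uniform over levels and series. It also holds
for recursions in $\RR^d$ with discontinuous scores.

We then show that $\beta_*$ is exact for every $H$ and $\kappa$. For short
memory the obstruction is concrete. Pass an i.i.d.\ stream through a buffer
that may hold $k^b$ observations at time $k$, where $b<1/2$. The limit law of
the sample quantile is unaffected. That of averaged SGD survives every such
buffer when $\beta>3/4+b/2$, and fails for one of them when $\beta<3/4+b/2$.
At $\beta=2/3$, which optimizes the i.i.d.\ bounds of Chen, Keilbar and Wu
(2025), a buffer with a single slot produces an error of order at least
$n^{-4/9}$.

Thus no choice of $\beta$ inherits every limit theorem. Our last result is a
recursion that has this property, subject to a very weak moment bound. It
applies the smoothed update with step $1/k$ on the scale of a coarse running
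histogram. Its curves never cross, and it has no learning rate to tune.

The closest results on dependent data work within specific models. Li, Lei
and Wu (2026) give a Bahadur representation for averaged quantile SGD at a
fixed level under short-range dependence. Lee, Zummo and Wu (2026) treat the
last iterate of constant-step expectile SGD under short memory and linear long
memory, and leave nonlinear long memory open. See also Kushner and Yang (1993)
and Shen, Zhang and Zhou (2026) for dependent noise, and Wei et al.\ (2026) for
inference in online quantile regression. Deterministic conditions on window
sums of the noise go back to Kushner and Clark (1978). They have been used to
obtain convergence and rates (Chong, Wang and Kulkarni, 1999; Laruelle and
Pag\`es, 2012; Lu, Meng and De Sa, 2022), and our localization lemma follows
this tradition. To reach the next order we use the dyadic refinement behind
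nonlinear Young integrals (Catellier and Gubinelli, 2016). Young's condition
fails under short memory, so we stop the refinement at an intermediate scale
and count observations there. This is where $3/4$ comes from. The buffer model
is the bounded adversary of Guha and McGregor (2009). Scaling the step $1/k$ by
an estimated slope is due to Venter (1967) and, for quantiles, Tierney (1983).

Section~\ref{sec:setup} describes the recursion and the class of sequences.
Section~\ref{sec:bahadur} gives the representation and its consequences for
inference, Section~\ref{sec:sharp} the matching lower bounds, and
Section~\ref{sec:universal} the universal recursion. Proofs are in the
Supplementary Material.

\emph{Notation:} A \emph{window} $J$ is a finite set of consecutive positive
integers, and $|J|$ is its size. For an interval $I\subset\RR$, $|I|$ is its
length and $F(I)$ its probability under $F$. We write $x\lesssim y$ if
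$x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants $c,C$ depend only
on the fixed parameters in the assumptions, and never on $n$, $p$, $\tau$ or
the quantity $\Lambda$ below. Throughout, $n\ge2$.

\section{The Smoothed SGD Recursion and Regular Sequences}\label{sec:setup}

For $1\le i\le p$, let $X_{i,1},X_{i,2},\ldots$ be a real sequence with target
distribution function $F_i$ and quantile function $Q_i$. Let
$\widehat Q_{i,n}$ be the sample quantile function of the first $n$ terms. Put
$g(x)=\min\{1,\max\{0,(x+1)/2\}\}$ and $g_h(x)=g(x/h)$. The recursion of Chen,
Keilbar and Wu (2025) and its average are
\begin{equation}\label{eq:sgd}
Y_{i,k+1}(\tau)=Y_{i,k}(\tau)+\gamma_k\{\tau-g_{a\gamma_k}(Y_{i,k}(\tau)-X_{i,k})\},
\qquad \bar Y_{i,n}(\tau)=\frac1n\sum_{k=1}^nY_{i,k}(\tau),
\end{equation}
where $a\ge1$, $\gamma_k=c_\gamma k^{-\beta}$, $0<\beta<1$ and
$Y_{i,1}(\tau)=y_i$. Levels range over $[\tau_0,\tau_1]\subset(0,1)$. We drop
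$i$ when discussing one series.

\begin{assumption}\label{asm:f}
Each $F_i$ has a density $f_i$ that is bounded by $c_f$ and $c_f$-Lipschitz.
For all $i$ and $\tau$, $f_i(Q_i(\tau))\ge c_L>0$ and $|Q_i(\tau)|+|y_i|\le c_y$.
\end{assumption}

This assumption says nothing about the data. They are linked to $F$ only
through
\[
D(J,I)=\sum_{k\in J}\{\1_{X_k\in I}-F(I)\},\qquad
A_t(y)=\sum_{k=1}^t\{\1_{X_k\le y}-F(y)\}.
\]
For $H\in(0,1)$, $\kappa\in(0,1]$, $b\in[0,H)$ and $\Lambda\ge1$, let
\[
\omega_J(r)=\Lambda\{|J|^H(r\wedge1)^\kappa+(\max J)^b\}.
\]

\begin{definition}
The numbers $X_1,\ldots,X_n$ are \emph{$(H,\kappa,b)$-regular with constant
$\Lambda$} if $|D(J,I)|\le\omega_J(|I|)$ for all windows
$J\subset\{1,\ldots,n\}$ and all intervals $I$. A family of $p=p_n$ series is
\emph{$(H,\kappa,b)$-regular} if, for every $\epsilon>0$, with probability
tending to one the first $n$ terms of all series are regular with constant
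$n^\epsilon$.
\end{definition}

This is the oscillation bound used in batch proofs of the Bahadur
representation, required on every window. The usual case is $b=0$. Positive
$b$ leaves room for reordering and for coupling errors.

\begin{proposition}\label{prop:examples}
Let Assumption~\ref{asm:f} hold. The dependence across series is arbitrary.
\begin{enumerate}
\item[(i)] Suppose that series $i$ is stationary with marginal $F_i$, and that
its absolute regularity coefficient at lag $\ell$ is at most $Ce^{-c\ell}$.
With probability at least $1-(np)^{-1}$, all series are $(1/2,1/2,0)$-regular
with a constant $\Lambda\lesssim\log^2(np)$.
\item[(ii)] Let $X_k=\varepsilon_k+\sum_{j\ge1}\alpha_j\varepsilon_{k-j}$ have
marginal $F$, where $|\alpha_j|\lesssim j^{H-3/2}$ and $1/2<H<1$. Suppose that
the $\varepsilon_k$ are i.i.d.\ and centered, with all moments finite and a
bounded Lipschitz density. Then the series is $(H,H,0)$-regular. So is any
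family of polynomially many such series with common constants.
\end{enumerate}
\end{proposition}

\section{Pathwise Bahadur Representation and Transfer of Limit Theorems}
\label{sec:bahadur}

We state the representation for a general recursion in $\RR^d$. Given maps
$\psi_k:\RR^d\to\RR^d$, let $\osc_k(\theta,r)$ be the diameter of the image
under $\psi_k$ of the closed ball with center $\theta$ and radius $r$. Consider
any sequence with
\begin{equation}\label{eq:general}
\theta_{k+1}=\theta_k-\gamma_k\zeta_k,\qquad
|\zeta_k-\psi_k(\theta_k)|\le\osc_k(\theta_k,a\gamma_k).
\end{equation}
This covers both the raw score and scores smoothed at the scale of the
learning rate.

\begin{assumption}\label{asm:general}
There are a map $\Psi$, a point $\theta^*$, a matrix $\Gamma$ and constants
$c_0,C_0>0$ such that $|\theta_1-\theta^*|\le C_0$, $|\psi_k|\le C_0$, and the
following hold for all $\theta,\theta'$ and $r\ge0$.
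\begin{enumerate}
\item[(i)] With $e=|\theta-\theta^*|$,
\begin{gather*}
|\Psi(\theta)-\Psi(\theta')|\le C_0(|\theta-\theta'|\wedge1),\qquad
|\Psi(\theta)-\Gamma(\theta-\theta^*)|\le C_0e^2,\\
\langle\Psi(\theta),\theta-\theta^*\rangle\ge c_0\,e\,(e\wedge1).
\end{gather*}
\item[(ii)] For every window $J\subset\{1,\ldots,n\}$, with
$S_J(\theta)=\sum_{k\in J}\{\psi_k(\theta)-\Psi(\theta)\}$,
\begin{gather*}
|S_J(\theta)|\le\omega_J(1),\qquad
|S_J(\theta)-S_J(\theta')|\le\omega_J(|\theta-\theta'|),\\
\sum_{k\in J}\osc_k(\theta,r)\le C_0\{|J|r+\omega_J(r)\}.
\end{gather*}
\end{enumerate}
\end{assumption}

Define $\nu=(2-\beta)/\{\beta(1-H)\}$ and
\begin{align}
\rho&=\min\Big\{1-\beta H,\ \frac{\beta(1-H)}{1-H\kappa},\
\beta(1-H)(1+\kappa),\ \frac{\beta-bH}{1+H}\Big\},\label{eq:rho}\\
\beta_*&=\max\Big\{1-H\kappa,\ \frac1{1+\kappa},\ 1-H^2+bH\Big\}.\nonumber
\end{align}
Then $\beta_*<1$, and $\rho>1-H$ if and only if $\beta>\beta_*$. Also,
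$\beta>\beta_*$ implies $\beta H>H(1-H^2)+bH^2>b$.

\begin{theorem}[Pathwise Bahadur representation]\label{thm:pathwise}
Under Assumption~\ref{asm:general}, if $b<\beta H$, then
\[
\max_{t\le n}\Big|\sum_{k=1}^t\{\Gamma(\theta_k-\theta^*)+\psi_k(\theta^*)\}\Big|
\lesssim\Lambda^2n^{1-\rho}\log n+\Lambda^\nu .
\]
\end{theorem}

For quantiles, all three bounds in Assumption~\ref{asm:general}(ii) reduce to
regularity.

\begin{theorem}[Transfer principle]\label{thm:transfer}
Let Assumption~\ref{asm:f} hold and $\beta_*<\beta<1$. Whenever the first $n$
terms of all series are $(H,\kappa,b)$-regular with constant $\Lambda$,
\begin{equation}\label{eq:curve}
\max_{t\le n}\max_{i\le p}\sup_\tau
\big|t f_i(Q_i(\tau))\{\bar Y_{i,t}(\tau)-Q_i(\tau)\}+A_{i,t}(Q_i(\tau))\big|
\lesssim\Lambda^2n^{1-\rho}\log n+\Lambda^\nu .
\end{equation}
For every $(H,\kappa,b)$-regular family and every $\epsilon>0$,
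\begin{equation}\label{eq:equiv}
\max_{i\le p}\sup_\tau|\bar Y_{i,n}(\tau)-\widehat Q_{i,n}(\tau)|
=O_\PP(n^{-\rho+\epsilon}).
\end{equation}
\end{theorem}

Since $\rho>1-H$, every weak limit of the sample quantile process at a rate
$n^{H-1+o(1)}$, Gaussian or not, is shared by the online estimate. In both
parts of Proposition~\ref{prop:examples} we have $\beta_*\le3/4$. One learning
rate with $\beta>3/4$ therefore serves short and long memory alike, and $H$
need not be known.

\begin{remark}[Growing dimension]
In the setting of Proposition~\ref{prop:examples}(i), take $\beta=6/7$, so that
$\rho=4/7$, and let $L_n=\log(np)$. By \eqref{eq:curve}, the maxima over $i$
and $\tau$ of $n^{1/2}f_i(Q_i)|\bar Y_{i,n}-Q_i|$ and of
$n^{-1/2}|A_{i,n}(Q_i)|$ differ by $O_\PP(L_n^5n^{-1/14})=o_\PP(L_n^{-1/2})$
when $\log p=o(n^{1/77})$. This is the accuracy required to carry over
Gaussian approximations for maxima of dependent sums, such as those of Zhang
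and Wu (2017). We have not optimized the exponent $1/77$.
\end{remark}

Because \eqref{eq:curve} is uniform in $t$, it also gives feasible bands. Fix
$M\ge2$ and let $n$ be a multiple of $M$. Let $\bar Y_i^{(j)}$ be the average of
the iterates over the $j$th of $M$ equal segments. Take an orthogonal
$M\times M$ matrix $(o_{lj})$ with first row $M^{-1/2}(1,\ldots,1)$, and put
\[
\widehat c=\max_{2\le l\le M}\max_{i\le p}\sup_\tau
\Big|M^{-1/2}\sum_{j=1}^Mo_{lj}\bar Y^{(j)}_i(\tau)\Big|.
\]

\begin{corollary}[Simultaneous confidence bands]\label{cor:band}
Let Assumption~\ref{asm:f} hold, let $p$ be fixed, let the family be
$(1/2,\kappa,b)$-regular, and let $\beta_*<\beta<1$. Suppose that
$n^{-1/2}A_{i,\lfloor nt\rfloor}(Q_i(\tau))$ converges weakly, in the supremum
norm over $i$, $t\in[0,1]$ and $\tau$, to a nonzero continuous centered
Gaussian process with stationary independent increments in $t$. Then
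\[
\PP\big(|\bar Y_{i,n}(\tau)-Q_i(\tau)|\le\widehat c\ \text{ for all }i,\tau\big)
\to1-1/M .
\]
\end{corollary}

The band combines batch means with the rank argument of Barnard (1963). It
needs no estimate of a density or long-run covariance, and no additional
recursions.

Theorem~\ref{thm:pathwise} also applies to linear quantile regression of $X_k$
on $Z_k\in\RR^d$, computed from a fixed starting value by
$\theta_{k+1}=\theta_k+\gamma_kZ_k\{\tau-g_{a\gamma_k}(Z_k^\top\theta_k-X_k)\}$.

\begin{corollary}[Linear quantile regression]\label{cor:reg}
Let $(Z_k,X_k)$ be stationary and absolutely regular with geometric rate. Let
$Z_k$ be bounded with first coordinate one, and let the conditional densities
$f(\cdot\mid z)$ be uniformly bounded and uniformly Lipschitz. Suppose that
$\theta^*(\tau)$ is bounded and solves $\EE Z(\tau-\1_{X\le Z^\top\theta})=0$,
and that $\Gamma(\tau)=\EE f(Z^\top\theta^*(\tau)\mid Z)ZZ^\top$ is uniformly
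positive definite. If $3/4<\beta<1$, then uniformly in $\tau$,
\[
\bar\theta_n(\tau)-\theta^*(\tau)=\Gamma(\tau)^{-1}\frac1n\sum_{k=1}^n
Z_k\{\tau-\1_{X_k\le Z_k^\top\theta^*(\tau)}\}
+O_\PP\big(n^{-\min\{1-\beta/2,\,2\beta/3\}}\log^5n\big).
\]
\end{corollary}

\section{Sharpness of the Learning Rate Threshold}\label{sec:sharp}

The lower bounds use $\tau=1/2$ and a fixed distribution $F^\circ$ whose density
is smooth, symmetric, compactly supported and equal to one on $[-1/4,1/4]$.
Its median is zero.

\begin{theorem}\label{thm:sharp}
Let $F=F^\circ$ and $0<\beta\le\beta_*$. There is a deterministic sequence
whose first $n$ terms are $(H,\kappa,b)$-regular with $\Lambda\lesssim\log^6n$
for every $n$, such that along $n=2^j-1$,
\[
n^{1-H}\widehat Q_n(1/2)\to0,\qquad n^{1-H}\bar Y_n(1/2)\to\infty .
\]
If $b<\beta H$, then even $n^\rho\bar Y_n(1/2)\to\infty$. For
$(H,\kappa,b)=(1/2,1/2,0)$, the same conclusions hold for a triangular array
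whose rows are stationary with marginal $F^\circ$.
\end{theorem}

Hence $\bar Y_n-\widehat Q_n=o_\PP(n^{H-1})$ for all regular sequences if and
only if $\beta>\beta_*$. The next result shows how little is needed to break
the equivalence. Call $(X_k)$ a \emph{$b$-rearrangement} of $(V_k)$ if, for
every $k$, the lists $X_1,\ldots,X_k$ and $V_1,\ldots,V_k$ agree up to order
except for at most $k^b$ entries. The rearrangement may depend on the values.

\begin{theorem}[Delayed observations]\label{thm:delay}
Let $V_1,V_2,\ldots$ be i.i.d.\ from $F$, and let $0\le b<1/2$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{asm:f}, if $3/4+b/2<\beta<1$, then for every
$b$-rearrangement the process $n^{1/2}f(Q)(\bar Y_n-Q)$ converges weakly to a
Brownian bridge on $[\tau_0,\tau_1]$.
\item[(ii)] If $F=F^\circ$ and $\beta<3/4+b/2$, there is a $b$-rearrangement
with $n^{1/2}\bar Y_n(1/2)\to-\infty$ in probability. It is produced, without
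looking ahead, by holding back at most $k^b$ observations at time $k$.
\end{enumerate}
\end{theorem}

For $b=0$ the mechanism is as follows. In $m$ steps the iterate moves by about
$\gamma m^{1/2}$, and about $\gamma m^{3/2}$ observations fall in that range.
At $m=\gamma^{-2/3}$ there is about one. Delaying it reverses its comparison
with the iterate with constant probability. The resulting bias
$1/m=\gamma^{2/3}$ exceeds $n^{-1/2}$ exactly when $\beta<3/4$.

\begin{remark}
For i.i.d.\ data, Chen, Keilbar and Wu (2025) cover all $\beta>1/2$, with a
smaller remainder than ours, and other specific models may also allow
$\beta\le\beta_*$. Theorem~\ref{thm:delay} shows that a result for $\beta<3/4$
must use information that is lost when $A_k(y)$ is known only to within one.
\end{remark}

\section{A Universal Non-crossing Recursion}\label{sec:universal}

For a $b$-rearrangement of i.i.d.\ data with $b<1/2$, the process
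$n^{-1/2}A_{\lfloor nt\rfloor}(y)$ has the usual Kiefer limit. By
Theorem~\ref{thm:delay}(ii), every $\beta<1$ fails on some such sequence. The
step $1/\{kf(Q(\tau))\}$ is a natural remedy, but estimating it separately at
each level forfeits the guarantee of monotonicity. We instead change the scale
of the data in the same way for all levels.

Assume that the observations lie in $[0,1]$. Otherwise, apply the logistic
function and transform the estimates back. Let $N$ run through the powers of
two, and let $G_1$ be the identity. For $N\ge2$, divide $[0,1]$ into $\log_2N$
equal bins, count the observations $X_k$ with $N/2\le k<N$ in each bin, and add
one to each count. Let $G_N$ be the distribution function of the normalized
histogram. It is a piecewise linear increasing bijection of $[0,1]$. Start from
$\widetilde Y_1(\tau)=1/2$, and for $N\le k<2N$ set
\begin{equation}\label{eq:universal}
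G_N(\widetilde Y_{k+1}(\tau))=\Pi\Big[G_N(\widetilde Y_k(\tau))
+\frac1k\Big\{\tau-g_{a/k}\big(G_N(\widetilde Y_k(\tau))-G_N(X_k)\big)\Big\}\Big],
\end{equation}
where $\Pi$ is the projection onto $[0,1]$. No averaging is used. The state
consists of one number per level and $O(\log n)$ counters shared by all levels.

\begin{lemma}[Monotonicity]\label{lem:mono}
For every data sequence and every $k$, $\widetilde Y_k(\tau)$ is nondecreasing
in $\tau$.
\end{lemma}

Let $\Delta_n=\max_{k\le n}\sup_y|A_k(y)|$, and let $\Y$ be a compact interval
containing $[Q(\tau_0),Q(\tau_1)]$ in its interior.

\begin{assumption}\label{asm:weak}
$F$ is continuous and has a positive continuous density in a neighborhood of
$\Y$. For a positive sequence $\lambda_n$, regularly varying with index
$H\in(0,1)$:
\begin{enumerate}
\item[(i)] $\lambda_n^{-1}A_{\lfloor nt\rfloor}(y)$ converges weakly in
$\ell^\infty([0,1]\times\Y)$ to a process $\mathbb A(t,y)$ with continuous
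paths;
\item[(ii)] $\sup_n\EE(\Delta_n/\lambda_n)^q<\infty$ for some $q>0$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Universality]\label{thm:universal}
Under Assumption~\ref{asm:weak},
\[
\sup_\tau|\widetilde Y_{n+1}(\tau)-\widehat Q_n(\tau)|=o_\PP(\lambda_n/n),
\]
and $n\lambda_n^{-1}f(Q)(\widetilde Y_{n+1}-Q)$ converges weakly to
$-\mathbb A(1,Q(\cdot))$ in $\ell^\infty[\tau_0,\tau_1]$.
\end{theorem}

The theorem assumes no stationarity, no rate of equicontinuity and no
derivative of the density. The algorithm does not use $\lambda_n$ or $H$. It
covers all rearrangements in Theorem~\ref{thm:delay}, and also nonlinear long
memory.

\begin{corollary}[Hermite limits]\label{cor:hermite}
Let $X_k=h(\xi_k)$ have a marginal $F$ as in Assumption~\ref{asm:weak}, where
$(\xi_k)$ is stationary standard Gaussian with covariance function regularly
varying of index $-\delta$. Let $\mathrm{He}_l$ be the Hermite polynomials, and
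let $l\ge1$ be the first index for which
$J_l(y)=\EE\{\1_{X_1\le y}\mathrm{He}_l(\xi_1)\}$ is not identically zero.
Suppose $0<l\delta<1$, and let
$\lambda_n^2=\mathrm{Var}\sum_{k\le n}\mathrm{He}_l(\xi_k)$. Then
$n\lambda_n^{-1}f(Q)(\widetilde Y_{n+1}-Q)$ converges weakly to
$-J_l(Q(\cdot))\mathcal Z_l(1)/l!$, where $\mathcal Z_l$ is the standard Hermite
process of order $l$ and index $1-l\delta/2$.
\end{corollary}

\section{Conclusion}

Averaged smoothed SGD inherits the batch limit theory on the class of regular
sequences exactly when $\beta>\beta_*$. This reduces online quantile inference
under dependence to bounds on empirical counts. It also gives a reason to take
$\beta>3/4$ when the order of arrival cannot be trusted. A common change of
scale removes the threshold and keeps the curves ordered. We have not
determined the threshold for a single fixed stationary law, or a rate of
convergence in Theorem~\ref{thm:universal}.

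\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bahadur, R. R. (1966). A note on quantiles in large samples.
\emph{Ann. Math. Statist.} 37, 577--580.

Barnard, G. A. (1963). Discussion of a paper by M. S. Bartlett.
\emph{J. R. Stat. Soc. B} 25, 294.

Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal
Theory}. Mathematisch Centrum.

Berkes, I. and Philipp, W. (1977). An almost sure invariance principle for the
empirical distribution function of mixing random variables.
\emph{Z. Wahrsch. Verw. Gebiete} 41, 115--137.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a
survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.

Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and
regularisation of ODEs. \emph{Stochastic Process. Appl.} 126, 2323--2366.

Chen, L., Keilbar, G. and Wu, W. B. (2025). Online simultaneous inference for
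quantiles via smoothed stochastic gradient descent. arXiv:2505.13299.

Chong, E. K. P., Wang, I.-J. and Kulkarni, S. R. (1999). Noise conditions for
prespecified convergence rates of stochastic approximation algorithms.
\emph{IEEE Trans. Inform. Theory} 45, 810--814.

Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range
dependent sequences with an application to $U$-statistics.
\emph{Ann. Statist.} 17, 1767--1783.

Guha, S. and McGregor, A. (2009). Stream order and order statistics: quantile
estimation in random-order streams. \emph{SIAM J. Comput.} 38, 2044--2059.

Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical
process of long-memory moving averages. \emph{Ann. Statist.} 24, 992--1024.

Kuipers, L. and Niederreiter, H. (1974). \emph{Uniform Distribution of
Sequences}. Wiley.

Kushner, H. J. and Clark, D. S. (1978). \emph{Stochastic Approximation Methods
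for Constrained and Unconstrained Systems}. Springer.

Kushner, H. J. and Yang, J. (1993). Stochastic approximation with averaging of
the iterates: optimal asymptotic rate of convergence for general processes.
\emph{SIAM J. Control Optim.} 31, 1045--1062.

Laruelle, S. and Pag\`es, G. (2012). Stochastic approximation with averaging
innovation applied to finance. \emph{Monte Carlo Methods Appl.} 18, 1--51.

Lee, Y., Zummo, J. and Wu, W. B. (2026). Limit theory for online expectile
estimation under short and long range dependence. arXiv:2610.16030.

Li, X., Lei, Q. and Wu, W. B. (2026). Directional bias in quantile SGD and
score-inversion inference under dependence. arXiv:2611.28367.

Lu, Y., Meng, S. Y. and De Sa, C. (2022). A general analysis of
example-selection for stochastic gradient descent. \emph{ICLR}.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic
approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.

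Ruppert, D. (1988). Efficient estimations from a slowly convergent
Robbins--Monro process. Technical report, Cornell University.

Shen, Y., Zhang, Y. and Zhou, W.-X. (2026). SGD with dependent data: optimal
estimation, regret, and inference. arXiv:2601.01371.

Tierney, L. (1983). A space-efficient recursive procedure for estimating a
quantile of an unknown distribution. \emph{SIAM J. Sci. Stat. Comput.} 4,
706--711.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a
Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.

Venter, J. H. (1967). An extension of the Robbins--Monro procedure.
\emph{Ann. Math. Statist.} 38, 181--190.

Wei, Z., Li, J., Wang, L. and Wu, W. B. (2026). Finite-sample distribution
theory and efficient large-scale inference for online quantile regression.
arXiv:2610.05869.

Wu, W. B. (2005). On the Bahadur representation of sample quantiles for
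dependent sequences. \emph{Ann. Statist.} 33, 1934--1963.

Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional
time series. \emph{Ann. Statist.} 45, 1895--1919.\par}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Throughout, $N$ is a power of two, and the \emph{epoch} $N$ is the window
$[N,2N)$. Within it we write $\gamma=\gamma_N$, so that
$\gamma/2\le\gamma_k\le\gamma$. We often use Abel's inequality: for positive
decreasing weights,
$|\sum_{k=s}^t\gamma_kx_k|\le\gamma_s\max_{s\le u\le t}|\sum_{k=s}^ux_k|$.

\section{Proofs for Results in Section~\ref{sec:setup}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(i) Let $\mathcal C$ be a class of sets of fixed VC dimension. The relative
deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1)
imply the following for $m$ i.i.d.\ draws from $P$. With probability at least
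$1-\delta$, the count of every $S\in\mathcal C$ differs from $mP(S)$ by
$O(\{mP(S)L'\}^{1/2}+L')$, where $L'=\log(2m/\delta)$.

Let $L=\log(np)$ and $\ell=\lceil CL\rceil$. By Berbee's (1979) coupling lemma,
the observations of one series in one residue class modulo $\ell$ coincide
with an i.i.d.\ sequence outside an event of probability $Cne^{-c\ell}$. Take a
union bound over series, classes and windows, and then add the $\ell$ classes
using the Cauchy--Schwarz inequality. With probability at least $1-(np)^{-1}$,
for all series, windows $J$ and $S\in\mathcal C$,
\begin{equation}\label{eq:vc}
\Big|\sum_{k\in J}\{\1_{X_k\in S}-P(S)\}\Big|
\lesssim\{\ell|J|P(S)L\}^{1/2}+\ell L\lesssim L^2[\{|J|P(S)\}^{1/2}+1].
\end{equation}
For intervals, $P(I)\lesssim|I|\wedge1$.

(ii) We use the decomposition of Wu (2005). Let $m=|J|$, $r=|I|\wedge1$,
$W_k=X_k-\varepsilon_k$ and $h(w)=\PP(\varepsilon_1+w\in I)$. Both $h$ and its
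Lipschitz constant are $O(r)$. Fix $q\ge2$. The terms $\1_{X_k\in I}-h(W_k)$ are
bounded martingale differences with conditional variance $O(r)$. By the
Burkholder--Rosenthal inequality, their sum over $J$ has $L^q$ norm
$O((mr)^{1/2}+1)$.

The martingale projection of $h(W_k)$ on the innovation at time $j<k$ has $L^q$
norm $O(r|\alpha_{k-j}|)$, as one sees by resampling $\varepsilon_j$.
Burkholder's inequality gives
\[
\Big\|\sum_{k\in J}\{h(W_k)-F(I)\}\Big\|_q^2\lesssim
r^2\sum_j\Big(\sum_{k\in J,\,k>j}|\alpha_{k-j}|\Big)^2\lesssim r^2m^{2H}.
\]
Since $x^{1/2}\le x^H+1$, we obtain $\|D(J,I)\|_q\lesssim m^Hr^H+1$. Apply
Markov's inequality, with $q$ large, to all windows and all intervals with
endpoints in $n^{-1}\mathbb Z\cap[-n,n]$. For any $K$ and $\epsilon$, outside an
event of probability $O(n^{-K})$ these satisfy the required bound with constant
$n^\epsilon$, and $\max_{k\le n}|X_k|<n$. Each grid cell then contains
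$O(n^\epsilon)$ observations. The cells and the complement of $[-n,n]$ have
probability $O(1/n)$, so the bound extends to all intervals.
\end{proof}

\section{Proofs for Results in Section~\ref{sec:bahadur}}

\subsection{A localization lemma}

Take $\theta^*=0$. In this subsection we impose Assumption~\ref{asm:general}
without part (ii). For $W\ge1$, call a window \emph{$W$-balanced} if each of its
subwindows $J$ satisfies, for all $\theta$ and $r$,
\[
|S_J(\theta)|\le W,\qquad\sum_{k\in J}\osc_k(\theta,r)\le C_0(|J|r+W).
\]
The \emph{range} of a window $[s,s+m)$ in epoch $N$ is
$a\gamma+\max_{s\le k\le s+m}|\theta_k-\theta_s|$.

\begin{lemma}\label{lem:local}
There are constants $\epsilon_0,c\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] A $W$-balanced window $[s,s+m)$ in epoch $N$ with
$\gamma m\le\epsilon_0$ has range $O(\gamma\{m(|\theta_s|\wedge1)+W\})$.
\item[(b)] Suppose that $\gamma_N\le\sigma_N\le c$ and
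$\sigma_N\lesssim\sigma_{2N}$ for $N\ge N_1$. Suppose also that in these epochs,
up to time $n$, every window of size at most $1/\gamma_N$ is
$(\sigma_N/\gamma_N)$-balanced. Then $|\theta_k|\lesssim\sigma_N$ whenever
$N\ge CN_1$ and $N\le k\le\min\{2N,n+1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r$ be the range. For $k$ in the window, \eqref{eq:general} gives
$|\zeta_k-\psi_k(\theta_s)|\le2\osc_k(\theta_s,r)$. By Abel's inequality, for
$s\le u\le s+m$,
\begin{equation}\label{eq:freeze}
\Big|\theta_u-\theta_s+\Psi(\theta_s)\sum_{k=s}^{u-1}\gamma_k\Big|
\lesssim\gamma(W+mr).
\end{equation}
Hence $r\le C\gamma\{m(|\theta_s|\wedge1)+W\}+C\epsilon_0r$. The last term is
absorbed for small $\epsilon_0$.

(b) We may assume that $N_1$ is a large enough power of two. Split epoch $N$
into blocks of size $\ell$, the power of two in
$(\epsilon_0/(2\gamma),\epsilon_0/\gamma]$. For a block starting at $s$, let
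$e=|\theta_s|$, and let $T\in[\epsilon_0/4,\epsilon_0]$ be the sum of its
learning rates. For small $\epsilon_0$,
\[
|\theta_s-T\Psi(\theta_s)|^2\le e^2-2c_0Te(e\wedge1)+C_0^2T^2(e\wedge1)^2
\le e^2-c_0Te(e\wedge1),
\]
so $|\theta_s-T\Psi(\theta_s)|\le e-c_0T(e\wedge1)/2$. By (a), the right side of
\eqref{eq:freeze} is $O(\sigma_N+\epsilon_0^2(e\wedge1))$. Fixing $\epsilon_0$
small, we obtain, for some $c_1\in(0,1)$,
\[
|\theta_{s+\ell}|\le e-c_1(e\wedge1)+C\sigma_N .
\]
Choose $c$ so that $C\sigma_N\le c_1/2$. Along block endpoints, the norm falls by
$c_1/2$ per block until it is at most one, and then stays at most one. We have
$|\theta_{N_1}|\lesssim N_1^{1-\beta}$, and epoch $N$ has of order $N^{1-\beta}$
blocks. So the norm is at most one after time $CN_1$. From then on it contracts
by the factor $1-c_1$ per block, up to $C\sigma_N$. After a complete epoch,
$|\theta_{2N}|\le\exp(-c'N^{1-\beta})+C\sigma_N\lesssim\sigma_{2N}$. The
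contraction extends this bound to the block endpoints of the next epoch, and
(a) extends it to the remaining times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pathwise}}

\begin{proof}
A window of size $m$ in epoch $N$ is $C\Lambda(m^H+N^b)$-balanced, and
$N^b\lesssim\gamma^{-H}$. Lemma~\ref{lem:local}(b) applies with
$\sigma_N=C\Lambda\gamma^{1-H}$. It gives
\begin{equation}\label{eq:loc}
|\theta_k|\lesssim\Lambda\gamma^{1-H},\qquad N\le k\le\min\{2N,n+1\},
\end{equation}
for all $N\ge N_2$, where $N_2\asymp\Lambda^{1/\{\beta(1-H)\}}$. Since always
$|\theta_k|\lesssim k^{1-\beta}$, the times before $N_2$ contribute
$O(N_2^{2-\beta})=O(\Lambda^\nu)$.

Fix an epoch $N\ge N_2$ and $N<u\le\min\{2N,n+1\}$. Sums over $k$ below run over
$[N,u)$. Let $\ell\asymp1/\gamma$ be as in the lemma, and put
\begin{equation}\label{eq:scales}
m_1=\gamma^{-(1-\kappa)/(1-H\kappa)},\qquad m_2=(N^b/\gamma)^{1/(1+H)}.
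\end{equation}
Let $m_0$ be the smallest power of two with $m_0\ge\max\{m_1,m_2\}$. As
$b<\beta H$, we have $m_0^H\gtrsim N^b$, and $\gamma m_0$ is at most a constant
times a negative power of $N$. Enlarging $N_2$ by a constant factor, we may
assume $m_0\le\ell$. By Lemma~\ref{lem:local}(a) and \eqref{eq:loc}, for
$m_0\le m\le\ell$ every window of size at most $m$ has range at most
$r_m=C\Lambda\gamma m^H$. For such a window $J$,
\[
\omega_J(r_m)\lesssim w_m:=\Lambda^2\{\gamma^\kappa m^{H(1+\kappa)}+N^b\}.
\]

For $m$ a power of two, split the epoch into blocks of size $m$. Let $\pi_m(k)$
be the first time of the block containing $k$, and define
\[
T_m=\sum_k(\psi_k-\Psi)(\theta_{\pi_m(k)}).
\]
Apply Assumption~\ref{asm:general}(ii) block by block, using its third bound and
the Lipschitz continuity of $\Psi$ for the first line below, and its second
bound for the other two:
\begin{align*}
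\Big|\sum_k\{\zeta_k-\Psi(\theta_k)\}-T_{m_0}\Big|
&\lesssim Nr_{m_0}+(N/m_0)w_{m_0},\\
|T_m-T_{2m}|&\lesssim(N/m)w_m\qquad(m_0\le m<\ell),\\
\Big|T_\ell-\sum_k\psi_k(0)\Big|&\lesssim(N/\ell)w_\ell .
\end{align*}
The second line uses $|\theta_{\pi_m(k)}-\theta_{\pi_{2m}(k)}|\le r_m$. The third
uses $\Psi(0)=0$ and $|\theta_k|\lesssim r_\ell$, which is \eqref{eq:loc}.

There are $O(\log N)$ scales, and $m^{H(1+\kappa)-1}$ is largest at $m_0$ or at
$\ell$. The inequality $m_0\ge m_1$ means that
$\gamma^\kappa m_0^{H(1+\kappa)-1}\le\gamma m_0^H$, and $m_0\ge m_2$ means that
$N^b/m_0\le\gamma m_0^H$. Adding the three lines gives
\[
\Big|\sum_k\{\zeta_k-\Psi(\theta_k)-\psi_k(0)\}\Big|
\lesssim\Lambda^2N\{\gamma m_0^H+\gamma^{(1-H)(1+\kappa)}\}\log N
\lesssim\Lambda^2N^{1-\rho}\log N,
\]
because $\gamma m_1^H=\gamma^{(1-H)/(1-H\kappa)}$ and
$\gamma m_2^H\asymp N^{-(\beta-bH)/(1+H)}$.

Next, summation by parts and \eqref{eq:loc} give
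\[
\sum_k\zeta_k=\sum_k\frac{\theta_k-\theta_{k+1}}{\gamma_k}=O(\Lambda\gamma^{-H}),
\qquad
\sum_k\{\Psi(\theta_k)-\Gamma\theta_k\}=O(\Lambda^2N\gamma^{2(1-H)}).
\]
Both are $O(\Lambda^2N^{1-\rho})$. Hence
$|\sum_k\{\Gamma\theta_k+\psi_k(0)\}|\lesssim\Lambda^2N^{1-\rho}\log N$. Since
$\rho<1$, the sum over epochs is of the order of its last term.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:transfer} and
Corollaries~\ref{cor:band} and \ref{cor:reg}}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Take $\psi_k(y)=\1_{X_k\le y}-\tau$, $\Psi=F-\tau$, $\theta^*=Q(\tau)$ and
$\Gamma=f(Q(\tau))$. Then $\osc_k(y,r)=\1_{y-r<X_k\le y+r}$, so \eqref{eq:sgd} is
of the form \eqref{eq:general}. Assumption~\ref{asm:f} and regularity give
Assumption~\ref{asm:general}, with constants free of $i$ and $\tau$. This proves
\eqref{eq:curve}.

Now let $\Lambda=n^\epsilon$ with $\epsilon$ small. Since
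$\sup_y|A_n(y)|\le2\Lambda n^H$, we have
$|\widehat Q_n-Q|\lesssim\Lambda n^{H-1}$. No value occurs more than
$\Lambda n^b$ times, so
$nF(\widehat Q_n)+A_n(\widehat Q_n)=n\tau+O(\Lambda n^b)$. Taylor's formula and
regularity give
\[
|nf(Q)(\widehat Q_n-Q)+A_n(Q)|
\lesssim\Lambda^2\{n^{1-(1-H)(1+\kappa)}+n^b\}\lesssim\Lambda^2n^{1-\rho}.
\]
Subtracting from \eqref{eq:curve} proves \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
By \eqref{eq:curve} at the segment endpoints, the $M$ processes
$n^{1/2}(\bar Y^{(j)}-Q)$ converge jointly to i.i.d.\ centered Gaussian
processes. By orthogonality, so do
$U_l=(n/M)^{1/2}\sum_jo_{lj}(\bar Y^{(j)}-Q)$, $1\le l\le M$. Here
$U_1=n^{1/2}(\bar Y_n-Q)$, and $Q$ cancels from $U_l$ for $l\ge2$. The band fails
exactly when $U_1$ has strictly the largest supremum norm. The norm of a nonzero
continuous centered Gaussian process on a compact set has no atoms (Tsirelson,
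1975). The limiting probability of failure is therefore $1/M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Take $\psi_k(\theta)=Z_k(\1_{X_k\le Z_k^\top\theta}-\tau)$ and $\Psi=\EE\psi_k$.
Shifting the intercept by $\pm a\gamma_k$ verifies \eqref{eq:general}. The map
$\Psi$ is bounded and monotone. Its Jacobian is bounded, Lipschitz and equal to
$\Gamma(\tau)$ at $\theta^*(\tau)$. This gives Assumption~\ref{asm:general}(i).

Write the $j$th coordinate of $Z$ as $\int_{-C}^C\1_{Z^{(j)}>t}\,dt-C$. Part (ii)
then reduces to counts of intersections of at most three half-spaces in
$\RR^{d+1}$, which form a VC class. For the second bound these sets lie between
the hyperplanes $x=z^\top\theta$ and $x=z^\top\theta'$, and have probability
$O(|\theta-\theta'|)$. For the third they are slabs $|x-z^\top\theta|\le Cr$, of
probability $O(r)$. So \eqref{eq:vc} gives part (ii) for all $\tau$ at once, with
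$(H,\kappa,b)=(1/2,1/2,0)$ and $\Lambda\lesssim\log^2n$. Apply
Theorem~\ref{thm:pathwise}.
\end{proof}

\section{Proofs for Results in Section~\ref{sec:sharp}}

In this appendix $L=\log N$ and $g_k$ stands for $g_{a\gamma_k}(Y_k-X_k)$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
If $b\ge\beta H$, replace $b$ by a number slightly below $\beta H$. This shrinks
the class of regular sequences, and preserves $\beta\le\beta_*$ because
$1-H^2(1-\beta)>\beta$. So assume $b<\beta H$. Since $\rho\le1-H<1-\beta H$, the
minimum in \eqref{eq:rho} is attained by one of the last three terms.

\emph{Parameters.} In each large epoch choose a power of two $m$ and a number
$\eta$ as follows, writing $\mu=m^{H-1}$ and $r=\gamma m^H=\gamma m\mu$.
\begin{itemize}
\item[(I)] If the second or fourth term attains the minimum, take
$m\asymp L^2\max\{m_1,m_2\}$, with $m_1,m_2$ from \eqref{eq:scales}, and
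$\eta=1/4$.
\item[(II)] Otherwise take $m\asymp1/(\gamma L)$ and $\eta=L^3r^\kappa$.
\end{itemize}
In both cases $m$ and $1/r$ grow at least polynomially in $N$, and
\begin{equation}\label{eq:params}
\gamma m\lesssim1/L,\qquad N^\rho\eta r\to\infty,\qquad
\eta mr\lesssim L^4(m^Hr^\kappa+N^b),\qquad\eta^2mr/L\to\infty .
\end{equation}
In case (I), the last two claims follow from
$\gamma m_1^{1+H}=m_1^H(\gamma m_1^H)^\kappa$ and $\gamma m_2^{1+H}=N^b$. In case
(II), only the last claim needs comment. There $(1-H)(1+\kappa)<1/(1+H)$, so
$\kappa(1-H)<H^2/(1+H)<H/2$, while $\eta^2mr$ equals $\gamma^{2\kappa(1-H)-H}$ up
to powers of $L$.

\emph{The sequence.} Let $\chi$ be the trapezoid equal to one on $[-1/8,1/8]$ and
zero outside $[-1/4,1/4]$. Let $\phi$ be odd, with
$\phi(y)=\max\{0,\min\{y,2Lr-y\}\}$ for $y\ge0$. Divide the epoch into periods,
each made of four phases of length $m$. In the four phases set, in turn,
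\[
(u_k,v_k)=(-\mu,0),\quad(0,-\eta),\quad(\mu,0),\quad(0,\eta).
\]
For large $N$, $F_k=F^\circ+u_k\chi+v_k\phi$ is a distribution function with
uniformly bounded density. Put $X_k=F_k^{-1}(V)$, where each of the four phase
types takes $V$ successively from its own orbit of the rotation of $[0,1)$ by
the golden ratio. Among any $j$ consecutive points of such an orbit, the number
in an interval $I\subset[0,1)$ is $j|I|+O(\log(j+1))$ (Kuipers and Niederreiter,
1974, Chapter 2, Section 3). Set $X_k=0$ in the finitely many early epochs.

\emph{Regularity.} Let $J$ be a window in epoch $N$, and let $\chi(I)$ and
$\phi(I)$ denote increments over $I$. Then
\[
D(J,I)=\chi(I)\sum_{k\in J}u_k+\phi(I)\sum_{k\in J}v_k+O(L).
\]
The first term is $O(\mu(|J|\wedge m)(|I|\wedge1))=O(|J|^H(|I|\wedge1))$. By
\eqref{eq:params}, the second is at most
\[
2L\eta mr\Big(\frac{|J|}m\wedge1\Big)\Big(\frac{|I|}r\wedge1\Big)
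\lesssim L^5\{|J|^H(|I|\wedge1)^\kappa+N^b\}.
\]
A general window meets $O(\log n)$ epochs, which gives
$\Lambda\lesssim\log^6n$. Both sums vanish over a whole epoch, so
$\widehat Q_n(1/2)=O(n^{-1}\log^2n)$ for $n=2^j-1$.

Since $L\eta mr\lesssim m^H$, each epoch is $Cm^H$-balanced.
Lemma~\ref{lem:local}(b) gives $|Y_k|\lesssim r$ in all large epochs. Hence
$\chi(Y_k)=1$ and $\phi(Y_k)=Y_k$. With $\xi_k=g_k-F_k(Y_k)$,
\begin{equation}\label{eq:linear}
(Y_k-Y_{k+1})/\gamma_k=g_k-1/2=Y_k+u_k+v_kY_k+\xi_k .
\end{equation}

\emph{The terms $\xi_k$ are negligible.} Let
$j=\lfloor\{L/(\gamma\mu)\}^{1/2}\rfloor$. Then $1\le j\le m$ by
\eqref{eq:params}. Consider a window of size at most $j$ inside a phase, with
first time $s$ and range $r'$. On it, $g_k$ lies between $\1_{X_k\le Y_s-r'}$ and
$\1_{X_k\le Y_s+r'}$. The partial sums of $\xi_k$ are therefore $O(jr'+L)$. By
\eqref{eq:linear} and $r\le\mu$, we get $r'\lesssim\gamma(j\mu+jr'+L)$, and so
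$r'\lesssim\gamma(j\mu+L)$. Thus $jr'\lesssim L$. It follows that on any window
inside a phase,
\[
\Big|\sum\xi_k\Big|\lesssim Lm/j\lesssim(Lmr)^{1/2}=o(\eta mr).
\]

\emph{The bias.} By \eqref{eq:linear} and $\gamma m\to0$, the iterate moves by
$o(r)$ during phases two and four. During phase three it falls by at least
$r/2-o(r)$. Hence $\sum v_kY_k\le-\eta mr/3$ over each period. Now sum
\eqref{eq:linear} over the epoch. The $u_k$ cancel. The left side is
$O(r/\gamma)=O(m^H)$, which is $o(N\eta r)$ because $H\le1-\rho$. Therefore
\[
\sum_{k=N}^{2N-1}Y_k\ge\{1/12-o(1)\}N\eta r .
\]
By \eqref{eq:params}, $n^\rho\bar Y_n\to\infty$ along the ends of the epochs.

\emph{The stationary array.} For $(H,\kappa,b)=(1/2,1/2,0)$ we are in case (I).
In row $n$, use the parameters $m,\mu,r$ of the last epoch at all times. Start at
a uniformly random position in the period, and start the four rotations at
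independent uniform points. The row is stationary, and its marginal is the
average of the four $F_k$, which is $F^\circ$. The regularity bound is
unchanged. The whole row is $Cm^{1/2}$-balanced, so
$\widehat Q_n=O(m^{1/2}/n)=o(n^{-1/2})$.

Lemma~\ref{lem:local}(b) gives $|Y_k|\lesssim\gamma_km^{1/2}$ for
$k\ge Cm^{1/(2\beta)}$. As $m=o(n^\beta)$, for fixed $\epsilon>0$,
\[
\sum_{k\le\epsilon n}|Y_k|\lesssim m^{(2-\beta)/(2\beta)}+\epsilon^{1-\beta}nr
=\{\epsilon^{1-\beta}+o(1)\}nr .
\]
The preceding calculation applies to each of the finitely many later epochs,
with incomplete periods contributing $O(m^{1/2}+mr)=o(nr)$. Their sums are
positive, and the last is at least $cnr$. Take $\epsilon$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delay}}

\begin{proof}
Use the proof of \eqref{eq:vc} with $\ell=1$ and the Borel--Cantelli lemma.
Almost surely, for all large $n$, the values $V_1,\ldots,V_n$ are
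$(1/2,1/2,0)$-regular with $\Lambda=C\log n$. A $b$-rearrangement changes
$D(J,I)$ by at most $2(\max J)^b$. It is therefore $(1/2,1/2,b)$-regular with
$\Lambda=C\log n$. Here $\beta_*=3/4+b/2$, and $A_n$ changes by at most $n^b$.
Part (i) follows from \eqref{eq:curve} and Donsker's theorem.

For (ii), since $2\beta-3/2<\beta/2$, we may decrease $b$ so that $b<\beta/2$
while keeping $b\ge0$ and $\beta<3/4+b/2$.

\emph{The buffer.} In each large epoch let $B=\lfloor N^b\rfloor$, let
$m\asymp(B/\gamma)^{2/3}$ be a power of two, and let $r=\gamma m^{1/2}$. Then
$mr\asymp B$, and $\gamma m\asymp Bm^{-1/2}$ tends to zero polynomially. Split the
epoch into blocks $J=[s,s+m)$. In such a block put $y=Y_s$ and
\[
\widehat Y_k=y+\sum_{j=s}^{k-1}\gamma_j(1/2-\1_{V_j\le y}),\qquad s\le k\le s+m .
\]
Hold back $V_i$ if $i<s+m/2$, $V_i\in(\widehat Y_i,\widehat Y_i+r]$, and fewer
than $B$ observations are being held. Pass on all others at once, and release the
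held ones at the end of the block. This is a $b$-rearrangement, and
$\widehat Y_i$ is a function of $V_1,\ldots,V_{i-1}$.

\emph{Comparison with $\widehat Y$.} Almost surely the following holds in all
large epochs. By \eqref{eq:loc}, $|Y_k|\lesssim L\gamma^{1/2}$. By
Lemma~\ref{lem:local}(a), each block has range $O(Lr)$. By regularity, only
$O(L^2B)$ of its observations lie that close to $y$, and $g_k=\1_{X_k\le y}$ for
all others. The partial sums of $\1_{X_k\le y}-\1_{V_k\le y}$ over the block are
bounded by $B$. Abel's inequality gives
$|Y_k-\widehat Y_k|\lesssim\gamma L^2B$.

An observation $V_i$ that is not held is processed within $B$ steps of time $i$.
A held one is processed within $B$ steps of time $s+m$. Put $\delta=\gamma L^3B$,
so that $\delta=o(r)$, and define
\begin{align*}
R_J&=\#\{i\in J:\ V_i\text{ is held and }V_i\le\widehat Y_{s+m}\},\\
U_J&=\#\{i\in J:\ |V_i-\widehat Y_i|\le\delta\text{ or }
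|V_i-\widehat Y_{s+m}|\le\delta\}.
\end{align*}
Held observations satisfy $V_i>\widehat Y_i$. Therefore
\begin{equation}\label{eq:gain}
\sum_{k\in J}\{g_k-F(Y_k)\}
=\sum_{i\in J}\{\1_{V_i\le\widehat Y_i}-F(\widehat Y_i)\}+R_J+O(m\delta+U_J).
\end{equation}

\emph{The three terms.} The first terms on the right add up to a martingale with
bounded increments, of size $O_\PP(n^{1/2})$ at time $n$. The variable $V_i$ is
independent of $\widehat Y_i$, and $\widehat Y_{s+m}$ is within $\gamma$ of a
variable independent of $V_i$. Hence $\EE U_J\lesssim m\delta$. The last terms
thus add up to $O_\PP(n\delta)=o_\PP(nr)$, where $\delta$ and $r$ refer to the
epoch containing $n$.

For $R_J$, condition on the earlier blocks and suppose that
$|y|\le L^2\gamma^{1/2}$. Every interval $(\widehat Y_i,\widehat Y_i+r]$ then lies
in $[-1/4,1/4]$. So the number held is distributed as
$\min\{\mathrm{Bin}(m/2,r),B\}$. Its mean is at least $cB$ by the Paley--Zygmund
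inequality, since $mr\asymp B\ge1$. Given $V_1,\ldots,V_i$ with $i<s+m/2$, the
difference $\widehat Y_{s+m}-\widehat Y_{i+1}$ is a sum of at least $m/2$
independent terms bounded by $\gamma$. Its standard deviation is of order $r$,
and its mean is $O(\gamma m|y|)=o(r)$. By the Berry--Esseen theorem it exceeds
$r+\gamma$ with probability at least $c$. Thus the conditional mean of $R_J$ is at
least $cB$.

Since $0\le R_J\le B$ and $N/m\to\infty$, Chebyshev's inequality for martingales
shows that the last complete epoch contributes at least $cNB/m\asymp nr$ to
$\sum_JR_J$, with probability tending to one.

\emph{Conclusion.} Summation by parts gives
$\sum_{k\le n}(g_k-1/2)=O(n^{\beta/2}\log n)$ almost surely. An incomplete final
block contributes no more than this order to $\sum_kY_k$. Also
$F(Y_k)=1/2+Y_k$ for all large $k$. Finally
$nr\asymp n^{1-(2\beta-b)/3}$, which exceeds $n^{1/2}$ by a power of $n$.
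Summing \eqref{eq:gain} therefore gives
$\bar Y_n\le-cn^{-(2\beta-b)/3}$ with probability tending to one.
\end{proof}

\section{Proofs for Results in Section~\ref{sec:universal}}

\subsection{Proof of Lemma~\ref{lem:mono}}

\begin{proof}
As observed by Chen, Keilbar and Wu (2025), $z+k^{-1}\{\tau-g_{a/k}(z-x)\}$ is
nondecreasing in both $z$ and $\tau$, since $g_{a/k}$ has Lipschitz constant
$k/(2a)$. The maps $\Pi$, $G_N$ and $G_N^{-1}$ are nondecreasing and do not depend
on $\tau$. The claim follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
Write $Y_k$ for $\widetilde Y_k(\tau)$ and $g_k$ for the smoothed indicator in
\eqref{eq:universal}. Steps 1 and 2 hold almost surely.

\emph{Step 1: consistency.} Assumption~\ref{asm:weak}(ii) and the
Borel--Cantelli lemma along powers of two give $\Delta_n=O(n^{H'})$ for some
$H'<1$. The mass that $G_N$ gives to a bin therefore differs from its
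$F$-probability by $O(N^{H'-1})$. There are only $\log_2N$ bins. Hence
$G_N\to F$ uniformly on $[0,1]$, and for some $\eta_N\to0$,
\begin{equation}\label{eq:pilot}
|G_N(y)-G_N(y')-F(y)+F(y')|\le\eta_N|F(y)-F(y')|,\qquad y,y'\in\Y .
\end{equation}

Fix $\tau$ and $y\in\Y$ with $c_2=F(y)-\tau>0$. Consider a large epoch. Whenever
$G_N(Y_k)\ge G_N(y)+a/N$, we have $g_k\ge\1_{X_k\le y}$, and the projection does
not raise the iterate. Apply Abel's inequality to the run of such times that
ends just before $u$. The run starts either at $N$ or at a point where
$G_N(Y_k)\le G_N(y)+(a+1)/N$. So, uniformly in $N\le u\le2N$,
\[
F(Y_u)\le\max\{F(y),\ F(Y_N)-c_2\log(u/N)\}+o(1).
\]
Iterating with $u=2N$, and then using all $u$, gives
$\limsup_kF(Y_k)\le F(y)$. The lower bound is symmetric. Thus
$Y_k(\tau)\to Q(\tau)$. The convergence is uniform in $\tau$ by
Lemma~\ref{lem:mono} and the continuity of $Q$. In particular, $\Pi$ is
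eventually inactive at all levels.

\emph{Step 2: one epoch.} For $N\le k\le2N$ put $x_k=F(Y_k)-\tau$ and
$z_k=G_N(Y_k)-G_N(Q)$. Let
\[
E_k=(k-1)x_k+A_{k-1}(Q),\qquad E_N^*=\sup_\tau\max_{N\le k\le2N}|E_k|,\qquad
M_N=E_N^*+\Delta_{2N}.
\]
Then $|x_k|\lesssim M_N/N$, and $|z_k-x_k|\le\eta_N|x_k|$ by \eqref{eq:pilot}. The
recursion reads
\[
kz_{k+1}-(k-1)z_k=(z_k-x_k)-\{g_k-F(Y_k)\}.
\]
Summing over $N\le k<u$ gives
\begin{equation}\label{eq:E}
E_u-E_N=-\sum_{k=N}^{u-1}\{g_k-F(Y_k)-\1_{X_k\le Q}+\tau\}+O(\eta_NM_N).
\end{equation}

Fix a power of two $P\ge8$, and split the epoch into $P$ blocks of size $m=N/P$.
Constants below do not depend on $P$. For a block starting at $s$, let
$r=a/N+\max_{s\le k\le s+m}|z_k-z_s|$ and $y_\pm=G_N^{-1}(G_N(Y_s)\pm r)$. By Step
1, for large $N$ these points lie in $\Y$ and within $\epsilon_N$ of $Q$, where
$\epsilon_N\to0$ does not depend on the level or the block. With $k,k'\le2N$ and
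$y,y'\in\Y$, define
\[
\Delta_N^P=\sup_{|k-k'|\le m,\ y}|A_k(y)-A_{k'}(y)|,\qquad
\Omega_N=\sup_{k,\ |y-y'|\le\epsilon_N}|A_k(y)-A_k(y')|.
\]
On the block, $\1_{X_k\le y_-}\le g_k\le\1_{X_k\le y_+}$, $y_-\le Y_k\le y_+$ and
$F(y_+)-F(y_-)\le4r$. Hence, for each initial segment $J$ of the block,
\begin{equation}\label{eq:bracket}
D(J,(-\infty,y_-])-4mr\le\sum_{k\in J}\{g_k-F(Y_k)\}\le D(J,(-\infty,y_+])+4mr .
\end{equation}
Since $g_k-\tau=g_k-F(Y_k)+x_k$, Abel's inequality gives
$Nr\le a+\Delta_N^P+4mr+CM_N/P$. As $4m\le N/2$, it follows that
$Nr\lesssim1+\Delta_N^P+M_N/P$.

Replacing $y_\pm$ by $Q$ in \eqref{eq:bracket} costs at most $2\Omega_N$. Add the
at most $P$ blocks that meet $[N,u)$ and insert the result into \eqref{eq:E}.
Once $\eta_N\le1/P$,
\[
|E_u-E_N|\lesssim M_N/P+1+\Delta_N^P+P\Omega_N .
\]
We have $|E_N|\le E^*_{N/2}$. For $P$ large we can absorb the term $E_N^*/P$, and
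obtain for all large $N$
\begin{equation}\label{eq:rec}
E_N^*\le2^{H/4}E_{N/2}^*+CT_N,\qquad
T_N=\Delta_{2N}/P+1+\Delta_N^P+P\Omega_N .
\end{equation}

\emph{Step 3: summing over epochs.} Iterating \eqref{eq:rec} from a finite random
epoch gives
\[
E_N^*\le O_\PP(N^{H/4})+C\sum_{j=0}^{\log_2N}2^{jH/4}T_{N/2^j}.
\]
Assumption~\ref{asm:weak}(i) implies asymptotic equicontinuity in $(t,y)$. So
$\Omega_N/\lambda_N\to0$ in probability, and $\Delta_N^P/\lambda_N\to0$ in
probability as first $N\to\infty$ and then $P\to\infty$. Both $\Omega_N$ and
$\Delta_N^P$ are at most $2\Delta_{2N}$. Let $q'=\min\{q/2,1\}$. By
Assumption~\ref{asm:weak}(ii) and uniform integrability,
$\sup_N\EE(T_N/\lambda_N)^{q'}<\infty$ for each $P$, and
\[
t(P):=\limsup_N\EE(T_N/\lambda_N)^{q'}\to0\qquad\text{as }P\to\infty .
\]
Potter's bounds give $\lambda_{N/2^j}\lesssim2^{-jH/2}\lambda_N$. By subadditivity
of $x\mapsto x^{q'}$ and dominated convergence in $j$,
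\[
\limsup_N\EE\Big(\lambda_N^{-1}\sum_j2^{jH/4}T_{N/2^j}\Big)^{q'}\lesssim t(P).
\]
Since $E_N^*$ does not depend on $P$, we conclude that
$E_N^*=o_\PP(\lambda_N)$. That is, uniformly in $\tau$,
\begin{equation}\label{eq:final}
n\{F(\widetilde Y_{n+1})-\tau\}=-A_n(Q)+o_\PP(\lambda_n).
\end{equation}

The sample quantile is uniformly consistent, and
$|nF(\widehat Q_n)+A_n(\widehat Q_n)-n\tau|$ is eventually at most the largest
jump of $A_n$ inside $\Y$. That jump is $o_\PP(\lambda_n)$. By equicontinuity,
$\widehat Q_n$ also satisfies \eqref{eq:final}. Both claims follow from the mean
value theorem and the uniform continuity of $f$ on $\Y$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hermite}}

\begin{proof}
Let $S_k=\sum_{j\le k}\mathrm{He}_l(\xi_j)$. The sequence $\lambda_n$ is regularly
varying with index $H=1-l\delta/2\in(1/2,1)$. Dehling and Taqqu (1989, Theorem
1.1) prove that $\lambda_n^{-1}A_{\lfloor nt\rfloor}(y)$ converges weakly in the
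supremum norm to $J_l(y)\mathcal Z_l(t)/l!$. This limit is continuous, because
$|J_l(y)-J_l(y')|^2\le l!\,|F(y)-F(y')|$. So Assumption~\ref{asm:weak}(i) holds.

Their Theorem 3.1 implies that
$R_n=\lambda_n^{-1}\max_{k\le n}\sup_y|A_k(y)-J_l(y)S_k/l!|$ satisfies
$\PP(R_n>1)\lesssim n^{-c}$ for some $c\in(0,1)$. A dyadic decomposition of the
partial sums, stationarity and $H>1/2$ give
\[
\Big\|\max_{k\le n}|S_k|\Big\|_2
\lesssim\sum_{j\le\lceil\log_2n\rceil}2^{j/2}\lambda_{\lceil n/2^j\rceil}
\lesssim\lambda_n .
\]
Since $\Delta_n\le n$, we obtain
$\EE(\Delta_n/\lambda_n)^c\lesssim1+n^c\,\PP(R_n>1)\lesssim1$. This is
Assumption~\ref{asm:weak}(ii), and Theorem~\ref{thm:universal} applies.
\end{proof}

\end{document}
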